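# Choosing the Base for Capacity Rounding and Cost Rounding: an Error Quadratic in the Least Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

S. Fujishige's algorithm for the minimum-cost circulation problem, and his version of É. Tardos's, normalize the capacities or the costs along a spanning tree and round them entry by entry. We compare the resulting error with the least error $\rho$ that any rounding to integers can guarantee on the same graph, when capacities are rounded without regard to costs, or conversely. (For capacities, an arc with two finite capacities counts as two arcs in series, and opposite parallel arcs may be added.) For every connected graph with $m$ arcs and $n$ vertices, and for either kind of rounding, we find in $O(m^2)$ time a tree whose error is $O(\rho^2)$. A badly chosen tree can have error of order $n$ when $\rho\le 1$. For capacities we also show that $O(\rho)$ is unattainable: on some graphs every tree loses a factor $\Omega(\log n/\log\log n)$.

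## 1. Introduction

In 1985, É. Tardos [17] solved the minimum-cost circulation problem in strongly polynomial time by repeatedly rounding the costs. S. Fujishige [7] gave a dual algorithm, which rounds the capacities. He shifts the capacities so that they vanish outside a spanning tree, rounds the rest, and shows that the optimal circulation moves by less than $n-1$ on each arc. In his concluding remarks he also replaces Tardos's orthogonal projection of the costs by a normalization along a spanning tree.

The error estimates in [7] do not depend on the tree, but the error does. Consider a fan, that is, a path together with a vertex joined to all of its vertices. For both kinds of rounding, the tree of spokes gives an error of order $n$, while the path with one end spoke gives an error less than 2. We therefore ask which tree should be chosen, and whether rounding on a tree can compete with the best rounding of any kind.

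The error is the change in the optimal slacks when capacities are rounded, and the change in the optimal reduced costs when costs are rounded. Let $\rho$ be the least error that can be guaranteed on the given graph without knowledge of the other half of the data; Section 2 gives the precise conventions. We prove the following.

- For capacities and for costs, a tree with error $O(\rho^2)$ can be found in $O(m^2)$ time from the graph alone (Theorem 1).
- For capacities, there are graphs on which every tree has error $\Omega(\rho\log n/\log\log n)$ (Theorem 2).

As a consequence, the subproblems of either framework can be formed with $O(\rho^2)$ quantized values. The original algorithms use $2m^2$ and $2n\sqrt m$ values, and the later analyses by mean cycles and mean cuts [6], [9] work with a precision that still grows with the graph.

The general proximity bounds known to us [2], [5] grow with the number of rounded entries or with the size of the circuits, and are of order $n$ on the fan. The number $\rho$ is a form of linear discrepancy [14] for bonds or cycles, and we have not found it studied. Rounding that preserves shortest paths is treated in [11], and trees with few arcs in every near-minimum cut in [13].

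The closest structural work is G. Ding's. He characterized the minor-closed classes of graphs with polynomially many cycles [3], and described the graphs without a large $K_{2,t}$ minor by means of fans and strips [4]. We borrow an auxiliary graph from [4, Lemma 3.1]. The bounds in [4] come from Ramsey arguments, and a quadratic bound needs different counting.

## 2. Definitions and Preliminaries

Let $G=(V,A)$ be a connected directed graph. Paths, cycles, trees and minors refer to the underlying undirected graph. A *bond* is the set of arcs between the two *shores* of a partition of $V$ into two nonempty connected sets. We treat two cases together.

- *Capacity case.* $L$ is the space of circulations, and $M$ is the matroid whose circuits are the bonds. Its bases are the complements of the spanning trees.
- *Cost case.* $L$ is the space of tensions, and $M$ is the matroid whose circuits are the cycles. Its bases are the spanning trees.

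A *signed circuit* is a $\{0,\pm1\}$-vector in $L^\perp$ whose support is a circuit. We assume that $M$ has a circuit. For $z\in R^A$ and polyhedral convex functions $\varphi_a$, consider the problem

$$P(z):\qquad \text{minimize }\sum_{a\in A}\varphi_a(x(a))\quad\text{subject to } x\in z+L. \tag{2.1}$$

Both roundings concern a problem of this form. We suppose that arcs with no finite capacity have been contracted.

In the capacity case, as in [7], an arc with two finite capacities is first replaced by two arcs in series, and $G$ denotes the resulting graph. After reversing arcs, only lower capacities $\underline c$ remain. Then $x=f-\underline c$ is the slack of the circulation $f$, and $z=-\underline c$. For the cost function $\gamma$, we have $\varphi_a(\xi)=\gamma(a)\xi$ for $\xi\ge0$ and $\varphi_a(\xi)=+\infty$ otherwise.

In the cost case, (2.1) is the dual problem. Here $z=\gamma$, the vector $x$ is the reduced cost, and $\varphi_a(\xi)=\sup\{-\xi\eta\mid \underline c(a)\le\eta\le\bar c(a)\}$.

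With $\chi$ ranging over signed circuits and $C$ over circuits, define

$$\|z\|=\max_\chi|z\cdot\chi|,\qquad \rho=\max_{z\in R^A}\ \min_{z'\in Z^A}\|z-z'\|,\qquad \tau(B)=\max_C|C-B|. \tag{2.2}$$

Note that $\rho\ge1/2$. The following lemma sharpens [7, Lemma 4] by the usual conformal exchange argument.

**Lemma 1:** Suppose that $P(z)$ has an optimal solution and that $x'$ is optimal for $P(z')$. Then some optimal solution $x$ of $P(z)$ satisfies

$$|x(a)-x'(a)|\le\|z-z'\|\qquad(a\in A). \tag{2.3}$$

For given $z$ and $z'$, no smaller bound holds for all choices of the $\varphi_a$.

(Proof) Choose an optimal $x$ nearest to $x'$ in the $\ell_1$-norm, and put $g=x-x'$. Suppose that a nonzero $y\in L$ has each entry between $0$ and the corresponding entry of $g$. By convexity, the objective values of $x-y$ and $x'+y$ add up to at most those of $x$ and $x'$. Hence $x-y$ is optimal and nearer to $x'$, a contradiction.

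By Minty's painting lemma, each $a$ with $g(a)\ne0$ therefore lies in a signed circuit $\chi$ with $\chi(e)g(e)\ge0$ for all $e$. Thus $|g(a)|\le g\cdot\chi=(z-z')\cdot\chi$.

Conversely, let $\chi$ have support $C$ and let $a\in C$. Put $\varphi_e(\xi)=|\xi|$ for $e\in C-\{a\}$, and $\varphi_e=0$ otherwise. For every $z$, the optimal solutions vanish on the independent set $C-\{a\}$, so that $x(a)=\chi(a)\,z\cdot\chi$. □

The functions in the last paragraph come from networks. In the cost case they correspond to capacities $\pm1$ or $0$. In the capacity case they correspond to pairs of opposite parallel arcs, with $x(e)$ the difference of the two slacks. In this sense $\rho$ is the least error that a rounding of $z$ alone can guarantee.

*Rounding on a base* $B$ means taking the unique vector of $z+L$ that vanishes on $B$ and rounding each remaining entry, on its own, to an adjacent integer. The error is less than $\tau(B)$, and at most $\tau(B)/2$ if we round to nearest. In the worst case it is at least $\tau(B)/4$, as is seen by choosing each entry on $C-B$ from $\{0,1/2\}$.

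If each entry is rounded towards an unbounded end of the domain of $\varphi_a$, the rounded problem has an optimum whenever the original has one. So we need not require the base to be feasible, as is done in [7].

A *cube of dimension* $k$ consists of a signed circuit $\chi$ and nonzero vectors $d_1,\dots,d_k$ such that $\chi+\sum_{i\in I}d_i$ is a signed circuit for every $I\subseteq\{1,\dots,k\}$. Let $\sigma$ be the largest dimension of a cube. The signed circuits of a minor lift to signed circuits of $M$ by a linear map, so $\sigma$ does not increase on passing to minors. In the capacity case $K_{2,t}$ has a cube of dimension $t$, since each of its $t$ middle vertices may join either shore.

**Lemma 2:** We have $\rho\ge\sigma/8$.

(Proof) For $z$ uniform in $[0,1]^A$, each $z\cdot d_i$ is uniform modulo 1. Hence for some $z$ the distances of the numbers $z\cdot d_i$ from the integers add up to at least $\sigma/4$. For every integral $z'$, the values of $z-z'$ on the cube then range over an interval of length $\sum_i|(z-z')\cdot d_i|\ge\sigma/4$. □

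We shall use three published theorems.

**(F1)** (Bankevich and Karpov [1]) A connected simple graph with at least two vertices, $k$ of them of degree other than 2, has a spanning tree with at least $(k-2)/4+2$ leaves.

**(F2)** (G. Tardos [18]) Consider a finite family of sets, each the union of an interval on one fixed line and an interval on a second, disjoint line. If at most $\nu$ members are pairwise disjoint, then $2\nu$ points meet all members.

**(F3)** (Gallai [8]) If a graph has at most $\nu$ vertex-disjoint paths joining distinct vertices of a given set, then $2\nu$ vertices meet all such paths.

We also use Tutte's decomposition (see [12], [16]). If $M$ is connected and has at least three elements, then $G$ is a 2-sum, along a tree, of graphs called *nodes*. Each node has at least three arcs and is a cycle, a bundle of parallel arcs, or a simple 3-connected graph. Nodes of the last kind are called *rigid*. Adjacent nodes share one *virtual* arc, and the other arcs are *real*. A vertex common to two nodes is an end of every virtual arc on the tree path between them.

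The matroid $M_H$ of a node $H$ is a circuit, has rank one, or is 3-connected. The circuits $C$ of $M$ arise as follows. Choose a subtree, whose nodes are called *active*. In each active $H$ choose a circuit $C_H$ whose set $Y_H$ of virtual arcs consists exactly of those shared with active neighbours. Then $C$ consists of the real arcs of the $C_H$. Signed circuits are composed in the same way, with signs cancelling on virtual arcs.

## 3. An Algorithm for Choosing the Base

The algorithm is applied to each connected component of $M$, that is, to each block of $G$.

**Algorithm**

**Step 0:** From each series class of $M$, put all elements but one into $B$ and contract them in $M$. If only one element remains, go to Step 4.

**Step 1:** Find the Tutte decomposition and root its tree.

**Step 2:** For each rigid node $H$, choose a base $B_H$ of $M_H$ as follows.

(a) In the capacity case, call an arc *heavy* if it lies on at least two induced cycles of $H$ of length at most 4, and *light* otherwise. Let $T_H$ be a spanning tree with as few heavy arcs as possible, and let $B_H$ be its complement.

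(b) In the cost case, let $B_H$ be a depth-first search tree of $H$.

**Step 3:** For each node $H$, add a set $I_H$ of real arcs to $B$.

(a) If $M_H$ is a circuit, $I_H$ consists of all its real arcs.

(b) If $M_H$ has rank one, $I_H$ is empty.

(c) If $H$ is rigid, $I_H$ consists of the real arcs of $B_H$, less at most one, so that $I_H$ together with the virtual arc to the parent is independent.

**Step 4:** Extend $B$ to a base of the original matroid.

(End)

After Step 0, a node whose matroid is a circuit has at most one real arc. It thus has at least two neighbours, and so has a child. Hence in every node, $I_H$ together with the virtual arc to the parent is independent. A circuit within $\bigcup I_H$ would violate this at a lowest active node, so Step 4 is possible.

The decomposition takes linear time [12], and its nodes have $O(m)$ arcs in all. Finding the series class of an arc, or testing whether it is heavy, takes $O(m)$ time. The total time is $O(m^2)$.

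**Theorem 1:** In both the capacity case and the cost case, the base $B$ found by the algorithm satisfies

$$\sigma/8\ \le\ \rho\ \le\ \tau(B)/2\ =\ O((\sigma+1)^2). \tag{3.1}$$

In particular, $\tau(B)=O(\rho^2)$. If $G$ has no $K_4$ minor, then $\tau(B)=O(\rho)$. All implied constants are absolute.

## 4. The Validity of the Algorithm

Step 0 does not change $|C-B|$, so we work with the graph obtained after it. Fix a circuit $C$ and a signing of it. For an active node $H$, let $s_H$ be the largest dimension of a cube of $M_H$ all of whose members agree with the signed circuit $C_H$ on $Y_H$.

**Lemma 3:** The active subtree has $O(\sigma+1)$ leaves, and

$$\sum_{H\text{ active and rigid}}(s_H+|Y_H|+1)=O(\sigma+1). \tag{4.1}$$

(Proof) For each virtual arc leading from an active node to an inactive one, fix a signed circuit through it in the branch behind it. With these choices, cubes in different active nodes lift linearly and combine into one cube of $M$. Hence $\sum s_H\le\sigma$.

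If $|Y_H|=1$, then $M_H$ is not a circuit and has two circuits through $Y_H$, so $s_H\ge1$. Thus there are $O(\sigma+1)$ leaves. It follows that the degrees exceeding 2 add up to $O(\sigma+1)$, and that the nodes of degree 2 form $O(\sigma+1)$ paths.

A rigid node of degree 2 has two circuits containing $Y_H$. Indeed, $C_H$ has a third element, and $M_H$ stays connected when this element is deleted. Pair off consecutive rigid nodes along each of the paths. A pair offers four choices of circuits, and two of them give the same relative sign to the two outer virtual arcs. These two can be interchanged without affecting the rest of the signed circuit. Hence there are at most $\sigma$ pairs. □

For the capacity case we need a colouring lemma, which is a variant of Greene's multiple exchange property [10].

**Lemma 4:** Let the vertices of a tree with $r\ge1$ edges be properly coloured red and blue. Let $e_1,\dots,e_k$ be a sequence of its edges in which every edge occurs. A red *link* at position $j$ joins the red ends of $e_j$ and $e_{j+1}$, and a blue link joins their blue ends. Then there are $r-1$ links, at distinct positions, which connect all the red vertices and connect all the blue vertices.

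(Proof) It suffices to put one link at every position so that both colours are connected, and then to take spanning trees. We may assume that each edge occurs once: select one occurrence of each, and give the colour of a link to all the positions it spans.

We use induction on $r$, the case $r=1$ being trivial. Remove a leaf, say a red one, together with its edge $e_i$, whose blue end is $w$. Colour the shorter sequence. If $e_i$ is first or last, make the new position red.

Otherwise one link is to be replaced by two. If it is red, make both red. If it is blue, then $w$ is connected without it to one of its ends, say the end on $e_{i-1}$. Make the link between $e_i$ and $e_{i+1}$ blue and the other one red. □

**Lemma 5:** In the capacity case, let $H$ be active and rigid, and put $t=\sigma+1$ and $\mu=s_H+|Y_H|+1$. Then $|C_H\cap T_H|=O(t\mu)$.

(Proof) Note that $H$ has no $K_{2,t}$ minor. Let $U$ and $W$ be the shores of $C_H$. Call the arcs of $C_H$ *rungs* and their ends *contacts*. Every construction below is made on both shores. We shall cut the contacts into paths so that only $O(t\mu)$ pairs of paths are adjacent, and $T_H$ has at most three rungs between each pair.

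*(a) Threads.* Suppose that $U'\subseteq U$ is connected and that $k$ contacts in $U-U'$ have neighbours in $U'$. Attach these contacts to a spanning tree of $U'$, and extend the result to a spanning tree of $U$. The $k$ branches that start at these contacts can be moved to $W$ independently, and at most $|Y_H|$ of them contain an end of an arc of $Y_H$. Hence $k<\mu$.

Form a connected simple graph $\Gamma$ on the contacts in $U$, joining two of them if they are the ends of a path in $U$ with no inner contact. By the preceding paragraph, every spanning tree of $\Gamma$ has $O(\mu)$ leaves. By (F1), only $O(\mu)$ vertices of $\Gamma$ have degree other than 2.

Fix a spanning tree $S$ of $\Gamma$. Call a contact *exceptional* if it, or one of its neighbours in $S$, has degree other than 2 in $\Gamma$ or in $S$. There are $O(\mu)$ exceptional contacts. The others form $O(\mu)$ paths of $S$, called *threads*.

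The two neighbours in $\Gamma$ of a thread vertex $x$ are nonadjacent, since otherwise $S$ would contain a triangle. Suppose that $x$ is adjacent in $H$ to a component of the non-contacts in $U$. The neighbours of this component form a clique of $\Gamma$ containing $x$, so there are at most two of them. They separate the component from $W$, contrary to 3-connectivity. Therefore threads are induced paths of $H$, and each thread vertex has exactly two neighbours in its own shore.

*(b) Pieces.* Let $P$ in $U$ and $Q$ in $W$ be paths with given directions. Two rungs $xy'$ and $x'y$ *cross* if $x<x'$ on $P$ and $y<y'$ on $Q$. Call $(P,Q)$ *tangled* if it has crossing rungs for every choice of directions. Call a pair of subpaths of threads *doubly tangled* if it contains two vertex-disjoint tangled pairs of subpaths.

A doubly tangled pair can be directed so that it has vertices

$$x_1<x_1'<x_2<x_2',\qquad y_1<y_1'<y_2<y_2'$$

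and rungs $x_iy_i'$ and $x_i'y_i$ for $i=1,2$. Exchange the inner vertices of $P[x_1,x_2']$ with those of $Q[y_1,y_2']$ between the shores. Both shores stay connected, since each exchanged path joins the two vertices that the other one joined. (This is the basic rerouting of two disjoint paths; cf. [15].) Exchanges in disjoint pairs are independent. Hence at most $s_H+2|Y_H|$ doubly tangled pairs are pairwise disjoint.

Lay the threads of $U$ on one line and those of $W$ on another. By (F2), $O(\mu)$ vertices meet all doubly tangled pairs. The *pieces* are these vertices and the exceptional contacts, each taken as a one-vertex path, together with the remaining subpaths of the threads. There are $O(\mu)$ pieces.

For $D\subseteq U$, let $j(D)$ be the number of pieces of $W$ adjacent to $D$. Every family of disjoint connected sets $D\subseteq U$ satisfies

$$\sum_D\max\{j(D)-1,0\}=O(t\mu). \tag{4.2}$$

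To see this, enlarge the pieces of $W$ to a partition of $W$ into connected sets, and take a spanning tree on these sets. At least $j(D)-1$ edges of this tree separate neighbours of $D$. Each edge splits $W$ into two connected sets, so it does this for fewer than $t$ sets $D$. This proves (4.2). In particular, $O(t\mu)$ pairs of pieces are joined by a rung.

*(c) Classes.* Let $P$ and $Q$ be pieces joined by a rung. They are not doubly tangled, so by (F2) two vertices meet all their tangled pairs of subpaths. Call the at most four arcs of $P$ and $Q$ at these vertices the *breaks* of $(P,Q)$. A *class* consists of the rungs between a component of $P$ and a component of $Q$ after these breaks are deleted. The pair has at most nine classes, and each class is free of crossings for suitable directions.

A *window* is one vertex, or two consecutive vertices, of a piece. It is *mixed* if it meets rungs of two classes. We claim that a family of disjoint mixed windows has $O(t\mu)$ members.

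By (4.2), only $O(t\mu)$ members are adjacent to two pieces, and only $O(t\mu)$ consist of the ends of a break. Any other member lies on a piece $P$, has all its rungs going to one piece $Q$, and has neighbours on both sides of a break of $(P,Q)$ on $Q$. At the cost of a factor 4, we may fix one break for each pair $(P,Q)$.

List these windows along $P$, and pair the first with the second, the third with the fourth, and so on. The pairs span disjoint subpaths. By (4.2), over all $P$ only $O(t\mu)$ pairs involve two different pieces $Q$. Suppose that $k\ge1$ pairs remain on $P$ and that they involve $r$ pieces $Q$.

Take a spanning tree of $W$ containing all the pieces of $W$, and delete the $r$ breaks. The components are the vertices of a tree with $r$ edges, which we colour properly. The $k$ pairs list these edges in their order along $P$, and both windows of a pair are adjacent to both ends of its edge.

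Apply Lemma 4. Realize the link at position $j$ by the subpath of $P$ from the second window of the $j$-th pair to the first window of the next pair. These subpaths are disjoint, so we obtain two disjoint connected sets, one red and one blue. At least $k-2(r-1)$ pairs are untouched and adjacent to both sets. Hence $k<t+2r$. Summing over the $O(\mu)$ pieces $P$ proves the claim.

*(d) Parts.* Delete a maximal family of disjoint mixed windows from the pieces. Each remaining subpath has all its rungs in one class. Delete also the ends of these subpaths, and call the paths that are left *strands*. The *parts* are the strands and the single contacts outside them. There are $O(t\mu)$ parts.

A class has no crossings, so the adjacencies that it creates between parts form a forest. A part $D$ meets at most $9j(D)$ classes. By (4.2), $O(t\mu)$ pairs of parts are joined by a rung.

Every arc $xx'$ of a strand is light. To check this, let $u,x,x',u'$ be consecutive on the thread. The rungs at these four vertices go, without crossing, to an induced path $Q$. Let $y$ be the last neighbour of $x$ on $Q$ and $y'$ the first neighbour of $x'$, so that $y\le y'$.

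The vertices $u$ and $u'$ are distinct and nonadjacent. A vertex of $Q$ adjacent to $u$ and $x'$ is also adjacent to $x$, so no induced cycle of length at most 4 contains $u,x,x'$. The same holds for $x,x',u'$. Hence the only possible induced cycle of length at most 4 through $xx'$ is the one on $\{x,x',y,y'\}$, and $xx'$ is light.

Now list in order the rungs between two parts. If there is more than one, they all lie in one class. On each side, the ends of two consecutive rungs are equal or consecutive. Indeed, a vertex between them would belong to a strand, and would thus have a rung of the same class lying between the two. So consecutive rungs bound an induced triangle or quadrilateral, and all rungs but the first and the last are heavy.

The light arcs of $T_H$ span each component of the light subgraph, and each part lies in one such component. Hence $T_H$ has at most one heavy rung, and at most three rungs in all, between two parts. □

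We turn to the cost case. For a subgraph $F$, an *$F$-path* is a path that joins two distinct vertices of $F$ and has no arc and no inner vertex in $F$.

**Lemma 6:** In the cost case, let $H$ be active and rigid, and let $\nu_H$ be the largest number of vertex-disjoint $C_H$-paths in $H$. Then $|C_H-B_H|\le8\nu_H+4$.

(Proof) By (F3), there is a set $X$ of at most $2\nu_H+1$ vertices that meets $C_H$ and every $C_H$-path. At most $2|X|$ arcs of $C_H$ have an end in $X$.

A path of $H-X$ between two vertices of $C_H$ must run along $C_H$. So a component of the forest $B_H-X$ meets $C_H$, if at all, in a path of tree arcs. It is therefore incident with at most two arcs of $C_H-B_H$. For the same reason, an arc of $C_H-B_H$ that avoids $X$ joins two different components.

Since $B_H$ is a depth-first search tree, such an arc joins a vertex to one of its ancestors. The component of the ancestor then contains the parent of a vertex of $X$. There are at most $|X|$ such components, and so $|C_H-B_H|\le4|X|$. □

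Call a $C$-path with ends $a,b$ *nonseparating* if $C-\{a,b\}$ lies within one component of $G-\{a,b\}$.

**Lemma 7:** In the cost case, a family of vertex-disjoint nonseparating $C$-paths has $O((\sigma+1)^2)$ members.

(Proof) A *ladder* consists of two disjoint paths, its sides, joined in order by disjoint paths, its rungs. In a ladder with $k$ rungs, either end of the first rung can be joined to either end of the last by a path through $\lfloor k/2\rfloor$ disjoint cycles. Each of these cycles can be passed in two ways.

Delete one arc of $C$. Each member of the family spans an interval of the resulting path, and we order the members by inclusion of these intervals. It suffices to show that antichains and chains have $O(\sigma+1)$ members.

*Antichains.* Sort the members by their left ends; the right ends are then in the same order. Form a group from the members that start before the first one ends, remove it, and repeat. The odd-numbered groups span disjoint intervals, and so do the even-numbered ones.

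A group of size $k\ge2$ has ends $a_1<\dots<a_k<b_1<\dots<b_k$. It forms a ladder, which gives $\lfloor k/2\rfloor$ independent choices for a path from $a_1$ to $b_k$. A group of size 1 gives one choice, between its member and the interval it spans. Hence the antichain has at most $6\sigma$ members.

*Chains.* Let $R_1,\dots,R_d$, with $d\ge3$, have ends in the cyclic order $a_1,\dots,a_d,b_d,\dots,b_1$. Replace $R_1$ and $R_d$ by the corresponding segments of $C$, each contracted to one arc. We obtain a ladder $F$ in a minor of $G$. Give position $i$ to the vertices of $R_i$, and position $i+\frac12$ to the side vertices between $R_i$ and $R_{i+1}$.

An $F$-path from $x$ to $y$, with $x$ in the smaller position, has *span* $[i,j]$, where $i$ is the position of $x$ rounded down and $j$ is that of $y$ rounded up. Call it a *jump* if $j-i\ge2$, or if $j-i=1$ and $y$ is an inner vertex of $R_j$.

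For $1<p<d$, some path avoiding $a_p$ and $b_p$ leads from a position below $p$ to a position above $p$. Where it first reaches a position at least $p$, it completes a jump whose span contains $p$. Take a minimal cover of $\{2,\dots,d-1\}$ by inclusion-maximal spans of jumps, and keep alternate members. This gives disjoint spans with

$$\sum(j-i+1)\ge(d-2)/2. \tag{4.3}$$

Their jumps are disjoint, since otherwise there would be a jump with a larger span.

In each of these spans there are two disjoint paths from $\{a_i,b_i\}$ to $\{a_j,b_j\}$, of which the first uses the jump. The first path reaches $x$ along $R_i$ or along a side, and leaves $y$ in the same manner. The second starts on the side not so used, crosses the ladder with rungs $R_{i+1},\dots,R_{j-1}$, and ends on the side not so used. When $j-i=1$, the second path stays on one side, and the first leaves $y$ along $R_j$ towards the other side.

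Together with the sides outside the spans and with $R_1$ and $R_d$, these paths form a cycle. The inner ladders give

$$\sum\lfloor(j-i-1)/2\rfloor\le\sigma.$$

Moreover, each span can also be passed along its two sides. Two consecutive spans thus offer four routings, and two of these pair their outer ends in the same way. So the number of spans is at most $2\sigma+1$. With (4.3) we obtain $d=O(\sigma+1)$. □

(Proof of Theorem 1) The first two inequalities of (3.1) were shown in Section 2. We estimate $|C-B|$ node by node. A node whose matroid is a circuit contributes nothing. A node of rank one contributes at most 2, and only if its degree in the active subtree is at most 1. By Lemma 3,

$$|C-B|\le O(\sigma+1)+\sum_{H\text{ active and rigid}}|C_H-B_H|. \tag{4.4}$$

If $G$ has no $K_4$ minor, the sum is empty. In the capacity case it is $O((\sigma+1)^2)$ by Lemma 5 and (4.1).

In the cost case, take $\nu_H$ disjoint $C_H$-paths in each active rigid node. Discard the at most $2|Y_H|$ of them that contain an end of an arc of $Y_H$. In the others, replace each virtual arc by a path through the branch behind it.

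Two active nodes share only ends of arcs in their sets $Y_H$, so the resulting paths are vertex-disjoint $C$-paths of $G$. Let $a,b$ be the ends of one of them, coming from $H$. Each component of $C-\{a,b\}$ contains a vertex of $H$, and $H-\{a,b\}$ is connected. Hence the path is nonseparating. Lemma 7 and (4.1) give $\sum\nu_H=O((\sigma+1)^2)$, and Lemma 6 completes the estimate.

Finally, $\sigma+1\le10\rho$ by Lemma 2 and $\rho\ge1/2$. □

## 5. A Lower Bound for All Bases

**Theorem 2:** In the capacity case, there are graphs with arbitrarily large $n$ in which every base $B$ satisfies $\tau(B)=\Omega(\rho\log n/\log\log n)$.

(Proof) Let $p\ge4$ be even. A *unit* of depth $d$, where $0\le d<p$, has two *poles* and has layers $0,\dots,\ell_d$, where $\ell_d=p^{p-d}$. Layer $k$ consists of vertices $v(k,i)$, with $i$ taken modulo $p$. For $k<\ell_d$, join $v(k,i)$ to $v(k+1,i)$ and $v(k+1,i+1)$. Join one pole to the even vertices of layer 0, and the other pole to the odd ones.

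Start with one unit of depth 0. For $d<p-1$, let each of the $p$ consecutive pairs in the last layer of a unit of depth $d$ be the poles of a new unit of depth $d+1$. The numbers $\ell_d$, summed over all units, total $p^{p+1}$, and $n=\Theta(p^{p+2})$.

*Every base has $\tau(B)\ge p^{p+2}/2$.* Put the two top poles on opposite shores, and put each vertex of a layer 0 with its pole. In every other layer put the even and the odd vertices on opposite shores, deciding which is which by a fair coin. Each vertex of such a layer has a neighbour on its own shore in the preceding layer, so this defines a bond.

An arc between two layers of a unit lies in this bond with probability $1/2$. Each unit has $p(\ell_d+1)$ vertices in its layers and only $p$ arcs to its poles. So every spanning tree has at least $p^{p+2}$ arcs between layers, and the bound follows.

*We have $\rho=O(p^{p+1})$.* Form an auxiliary tree $T'$ on $V$, not contained in $G$. In each layer it has two paths made of pairs $v(k,i)v(k,i+2)$, and it has $O(p^{p+1})$ further edges.

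Given $z$, write its boundary $\partial z$ as the boundary of a flow on $T'$, and round that flow. The rounded boundary equals $\partial z'$ for some integral $z'$ on $G$. The value of $z-z'$ on a signed bond is the sum of $\partial(z-z')$ over a shore. It therefore suffices to show that every bond of $G$ separates the ends of $O(p^{p+1})$ edges of $T'$.

Fix a bond, and call a unit *split* if its poles lie on different shores. Suppose that a unit is not split, but that it or one of its descendants meets the shore opposite to its poles. Then that whole shore lies in the layers of the unit and its descendants. There is at most one such unit at each depth, and these units contribute $O(\sum_d p\ell_d)=O(p^{p+1})$ separated pairs. The other unsplit units contribute none and have no split children.

The *defect* of a layer is the number of its consecutive pairs that lie on one shore. The number of separated pairs $v(k,i)v(k,i+2)$ is at most twice the defect. We claim that, in a split unit, no layer has a larger defect than the last.

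Draw the layers of the unit on a cylinder, with the last layer joined in a cycle whose edges stand for the children. Each maximal one-shore segment of the last layer is joined to layer 0 by a path within its shore, because that shore contains a pole. Paths from different segments are disjoint, since otherwise they would cut off a segment of the other shore from layer 0. The circle through any layer meets these paths in their cyclic order. So that layer changes shore at least as often as the last, which proves the claim.

Let $n_d$ be the number of split units of depth $d$, and put $n_p=0$. The defects of the last layers of these units add up to at most $pn_d-n_{d+1}+p$. Hence the defects of all layers of split units add up to at most

$$2\sum_{d=0}^{p-1}p^{p-d}(pn_d-n_{d+1}+p)=O(p^{p+1}), \tag{5.1}$$

because the terms in $n_d$ telescope and $n_0\le1$.

Thus $\tau(B)/\rho=\Omega(p)=\Omega(\log n/\log\log n)$. □

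## 6. Concluding Remarks

Theorem 1 bounds the number of quantized values needed in a round of either framework. Put $\tau=\tau(B)$, and suppose that $z\notin L$. Following the scaling by mean cycles and mean cuts [6], [9], replace $z$ by a vector of least maximum norm in $z+L$, and scale it so that this norm is $\tau+1$. By duality, some signed circuit $\chi$ with support $C$ has $|z\cdot\chi|=(\tau+1)|C|$.

Rounding on $B$ gives a vector $\varepsilon$ with entries in $(-1,1)$, with $\|\varepsilon\|<\tau$, and with $z-\varepsilon\in Z^A+L$. By total unimodularity there is an integral $z'\in z-\varepsilon+L$ whose entries are at most $\tau+2$ in absolute value. Every $x'\in z'+L$ has $|x'\cdot\chi|>\tau|C|$, and so $|x'(a)|>\tau$ for some arc $a$.

If $x'$ is optimal for $P(z')$, Lemma 1 gives an optimal solution of $P(z)$ with the same nonzero sign on $a$. This is what [7] needs to drop a capacity, and what [17] needs to fix an arc. Later rounds take place in minors, where $\sigma$ is no larger. So $2\tau+5=O(\rho^2)$ quantized values suffice throughout. This is a statement about precision, and we claim no improvement in running time.

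We have not determined the worst ratio of $\min_B\tau(B)$ to $\rho$. For capacities it lies between the orders $\log\rho/\log\log\rho$ and $\rho$. For costs we have only the upper bound.
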